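# Minimum-Cost Flow and Edge Weight Reduction to a Given Length in Strongly Polynomial $nm^{1+o(1)}$ Expected Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $G$ be a directed, acyclic graph with $n$ vertices and $m$ edges, each of which can be shortened at its own price per unit. Finding the cheapest way to bring the longest path down to a given length is dual to a minimum-cost flow problem. Since 1988, the best strongly polynomial bound for minimum-cost flow has been Orlin's $O(m\log n\,(m+n\log n))$. We give a Las Vegas algorithm that solves minimum-cost flow with arbitrary real costs and capacities, and hence this reduction problem, in $nm^{1+o(1)}$ expected time. This is an improvement whenever $m\ge n^{1+\epsilon}$ for a fixed $\epsilon>0$, and it lowers the exponent for dense graphs from 4 to 3. The main step finds, in almost linear expected time, either an optimum or an edge lying strictly between its bounds in an optimum. It uses an algorithm for real costs and polynomially bounded integer capacities, which we also develop.

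**Keywords:** Analysis of algorithms; longest paths; minimum-cost flow; strongly polynomial algorithms; time-cost tradeoff.

## 1 Introduction

Shortening the longest path of a directed, acyclic graph (dag) at the least cost is a basic task in project scheduling and circuit timing. Hambrusch and Tu [12] solved it on trees and series-parallel graphs with running times independent of the numbers in the input. For general dags they turned to linear programming. In this paper we ask how fast the general case can be solved independently of the numbers. The problem is dual to minimum-cost flow [10, 14], and our answer is a new strongly polynomial bound for minimum-cost flow itself.

Let $G$ be a dag with $n$ vertices, $m$ edges, one source and one sink. Edge $e$ has a *weight* $d(e)$, a *least weight* $l(e)$ with $0\le l(e)\le d(e)$, and a *price* $p(e)\ge0$. A *linear reduction* $R$ subtracts an amount $r(e)\in[0,d(e)-l(e)]$ from each weight. We write $L(G_R)$ for the resulting longest path length and $M(G_R)=\sum_e p(e)r(e)$ for the cost. The setting of [12] is $p=1$ and $l=0$. Its three problems are:

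- *$(G,L)$-problem.* Minimize $M(G_R)$ subject to $L(G_R)\le L$.
- *$(G,M)$-problem.* Minimize $L(G_R)$ subject to $M(G_R)\le M$.
- *Tradeoff problem.* Minimize $L(G_R)+\gamma M(G_R)$ for a given $\gamma>0$.

We briefly review what is known about flows. Series-parallel networks take $O(m\log m)$ time [3]. For general networks, Tardos [20] gave the first strongly polynomial algorithm. Later work, including [11], led to Orlin's bound of $O(m\log n\,(m+n\log n))$ [16], which to our knowledge has not been improved. Maximum flow takes $O(mn)$ time [17], and less on structured networks [7]. When costs and capacities are both polynomially bounded integers, minimum-cost flow takes almost linear time [4, 5, 6], and even near-linear expected time [21]. For the special case of shortest paths with real weights, progress began with [9].

Section 2 expresses the three problems as circulation problems. Section 3 gives an $m^{1+o(1)}$ expected time algorithm for real costs and polynomially bounded integer capacities. Section 4, which uses only the statement of Theorem 3.1, contains our main result: **minimum-cost flow with arbitrary real costs and capacities can be solved in $nm^{1+o(1)}$ expected time.** The same bound follows for the $(G,L)$-problem and the tradeoff problem with real weights and prices. With polynomially bounded integer prices, all three problems take $m^{1+o(1)}$ expected time. We do not improve Orlin's bounds for real data on sparse or uncapacitated networks, and we do not treat the $(G,M)$-problem with real prices.

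Rounding, proximity and contraction come from [11, 16, 20]. The descent along cuts and its data structures come from [4]. Rebuilding in levels is familiar from [4, 6], and Lemma 3.4 follows Mądry [15] and Räcke [18]. The new steps are the speculative search of Section 4 and the use of a single potential function across all cost scales in Section 3.

Throughout, arithmetic operations and comparisons take unit time. On rational inputs all numbers have polynomial size. Randomness affects only the running time.

## 2 Linear reduction as a circulation problem

A *network* is a directed multigraph in which edge $e$ has capacity $u_e$ and cost $c_e$. A *circulation* is a vector $x$ with $0\le x\le u$ and zero net inflow at every vertex. Edge $e$ gives two *arcs*. The forward arc has cost $c_e$ and *residual* $u_e-x_e$. The backward arc has cost $-c_e$ and residual $x_e$.

For vertex potentials $y$ and an edge $e=(v,v')$, let $\nabla y_e=y_{v'}-y_v$. We call $\nabla y$ a *tension*, and write $a\equiv a'$ if $a-a'$ is a tension. The least cost of a circulation is $-\min_y D(y)$, where

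$$D(y)=\sum_e u_e\max\{0,-c_e-\nabla y_e\}. \tag{1}$$

A circulation and a potential are both optimal if and only if every arc of positive residual has non-negative cost under $c+\nabla y$.

Given an optimal circulation, distances along such arcs are optimal potentials. They can be found by one more flow computation with small integer capacities. Join a new source to all vertices and send one unit to each at least cost. Every arc that carries flow then lies on a shortest path.

We turn the dag into a network as follows. Replace edge $e$ by two parallel edges, one with capacity $p(e)$ and cost $-d(e)$, and one with unlimited capacity and cost $-l(e)$. Add a return edge from the sink to the source.

For the $(G,L)$-problem, whose feasibility is checked by a longest path computation, the return edge has unlimited capacity and cost $L$. To minimize $fL(G_R)+M(G_R)$, it has capacity $f$ and cost 0. Taking $f=1/\gamma$ gives the tradeoff problem. Some optimum has all values at most $\sum_e p(e)$ in the first case and at most $f$ in the second, so any larger number serves as unlimited. By (1), optimal potentials give the optimal reduction $r(e)=\max\{0,d(e)-\nabla y_e\}$.

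Assume now that the prices are integers. The optimal value is then linear in $f$ between consecutive integers, and also beyond $\sum_e p(e)$. Hence a reduction $R_i$ that is optimal for $f=i+\frac12$ is optimal on all of $[i,i+1]$. It is found with integer capacities after doubling. This solves the tradeoff problem.

The cost of $R_i$ is non-decreasing in $i$ and is 0 for $i=0$. For $i=\sum_e p(e)$, reduction $R_i$ has the least possible length. If it is not affordable in the $(G,M)$-problem, binary search finds $R_{i-1}$ and $R_i$ whose costs enclose $M$. Both are optimal for $f=i$, so their convex combination of cost $M$ solves the $(G,M)$-problem.

## 3 Circulations for integer capacities

In this section we prove the following.

**Theorem 3.1** *Given $m$ edges with real costs and integer lower and upper bounds of absolute value at most $C$, an integral optimal circulation can be found, or infeasibility detected, in $m^{1+o(1)}\log^2(2C)$ expected time.*

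### 3.1 Preliminaries

We use three known deterministic results.

**Fact 1** [5]. The bound of Theorem 3.1 holds when the costs are also integers of absolute value at most $C$.

The other two are from [4, Sections 4 and 5]. They concern an undirected graph with at most $m^{1+o(1)}$ edges and weights $\omega_e\in[m^{-O(1)},m^{O(1)}]$, under insertions and deletions. Let $\omega(S)$ be the weight of the edges with exactly one end in $S$. Both facts hold for some $q=m^{o(1)}$. Initialization takes $m^{1+o(1)}$ time, and we repeat it after every $m$ updates.

**Fact 2.** In amortized time $q$ one can maintain a weighted forest on a superset of the vertices, whose paths have at most $q$ edges, with the following property. For every vertex set $S$, the lightest cut of the forest separating $S$ from the other vertices of the graph has weight between $\omega(S)$ and $q\,\omega(S)$.

**Fact 3.** Suppose we are also given a threshold $\eta<1$ and a polynomially bounded vertex vector $g$ of sum zero, updated two entries at a time. One can maintain an implicit set $S$, the value $g(S)$, and a bound $\sigma\ge\omega(S)$, such that
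$$g(S)/\sigma\le q^{-1}\min_{S'} g(S')/\omega(S').$$
The structure also stores readable vertex potentials. A *toggle* raises the potentials in $S$ by a chosen amount at most $1/\sigma$. It reports, possibly among others, every edge whose potential difference has changed by $\eta/\omega_e$ since the edge was inserted or last reported. Each operation takes amortized time $q\,\eta^{-O(1)}$.

We first simplify the problem. Fact 1 finds a feasible circulation, and we pass to its residual network. Scaling the capacities one bit at a time [8] leaves $O(\log 2C)$ instances with capacities $O(m)$. In each, we replace edge $(v,v')$ by a new vertex with demand $u_e$. This vertex is served from $v$ at cost $c_e$ or from $v'$ at cost 0, and the supply of $v'$ rises by $u_e$.

Let $m$ now be the new number of edges, which we assume exceeds a suitable constant. A *flow* is a vector $x\ge0$ with prescribed integer net inflows $b$. Flows exist, and each has $\sum_e x_e\le m^2$. Fix an integral optimal flow $x^*$.

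The algorithm adds tensions to $c$ and deletes edges not used by $x^*$. Flows and the relation $\equiv$ always refer to the remaining edges. The *discrepancy*, written $\mathrm{disc}$, is the largest absolute cost of a cycle, where an edge traversed backwards counts negatively. Once $\mathrm{disc}=0$, all flows have the same cost and Fact 1 finishes the computation.

We take $q\ge\log^3m$, large enough for Facts 2 and 3 and for Lemma 3.4. We set

$$h=\Big\lceil\sqrt{\log m/\log q}\,\Big\rceil,\quad k=m^{1/h},\quad \Gamma=(4q)^h,\quad \kappa=\frac1{8\Gamma},\quad \eta=\frac{\kappa}{q^2},\quad \Lambda=\frac{2q}{\kappa\eta}.$$

All of these lie between $m^{-o(1)}$ and $m^{o(1)}$.

### 3.2 The algorithm for one phase

Each edge has a *slack* $s_e>0$, a recorded slack $\bar s_e$, and a weight $\omega_e=\chi(\bar s_e)$, where $\chi(s)=1/s+1/(ms)^2$. Initially $s_e=\bar s_e=m^{-2}$. These values carry over from one phase to the next. Define

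$$\|a\|=\sum_e\omega_e|a_e|,\qquad [a]=\min\{\|a'\|:a'\equiv a\}.$$

To *inspect* an edge, we compute $s_e$ and *refresh* the edge if $\omega_e|s_e-\bar s_e|>\eta$. A refresh deletes the edge if $s_e>m^3$, and otherwise sets $\bar s_e=s_e$. Section 3.3 schedules inspections so that $\omega_e|s_e-\bar s_e|=O(h\eta)$ at all times. Since $\omega_e\ge1/\bar s_e$, this gives

$$0<s_e\le 2m^3,\qquad |\chi(s_e)-\omega_e|\le\frac{\kappa}{2q}\,\omega_e. \tag{2}$$

A *phase* receives an *active set* $A$ and a number $\Delta$ such that

$$0<\Delta\le2\,\mathrm{disc},\qquad |c_e|\le\Delta\ \text{ on }A,\qquad |c_e|\le\Delta/m^9\ \text{ outside }A. \tag{3}$$

Let $\bar c=m^9c/\Delta$. Let $a$ equal $\bar c$ rounded to integers on $A$, and zero elsewhere. Thus $|a_e-\bar c_e|\le1$ for every edge.

We apply Fact 3 with $g$ equal to $b$ minus the net inflow of $\omega$. We also maintain a *direction* $w\equiv a$ and a bound $\nu\ge\|w\|$. A clock $t$ starts at 0, and we repeat the following until $t=m^{-2}$.

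1. *Cut step.* If $g(S)/\sigma\le-\kappa/q$, add $(\eta/\sigma)\nabla\mathbf 1_S$ to $s$ by a toggle.
2. *Advance.* Otherwise, increase $t$ by $\tau=\eta/\nu$ and add $\tau w$ to $s$. We shorten $\tau$ if the phase ends or a rebuild falls due earlier.

Inspections and rebuilds take place between steps.

### 3.3 Finding a short direction

We would like $\nu$ to be close to $[a]$, but cannot afford to recompute $w$ after each refresh. We therefore use levels $j=0,\dots,h-1$ with sizes $N_j=\lceil|A|/k^j\rceil$. Note that $N_h=1$.

Level $j$ holds a potential $y_j$ and the set $F_j$ of edges refreshed since the level was last reset. Put $a_0=a$. Let $w_j$ be the part of $a_j+\nabla y_j$ outside $F_j$, and let $a_{j+1}$ be the part on $F_j$. There are two operations.

- *Rebuilding* level $j$ chooses a new $y_j$ and a number $\nu_j$ with $\|w_j\|\le\nu_j\le q\mu_j$, where
$$\mu_j=\min_y\sum_{e\notin F_j}\omega_e\,|(a_j+\nabla y)_e|.$$
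It then resets level $j+1$, if there is one.
- *Resetting* level $j$ empties $F_j$ and rebuilds the level.

Level 0 is reset when the phase begins. After each refresh, we reset the first level with $|F_j|\ge N_{j+1}$. We also rebuild level $j$ when $\nu_j$ times the clock time since its last rebuild reaches $N_{j+1}/\Lambda$.

Thus $a_j$ has at most $N_j$ nonzero entries, and $a_h=0$. We take $w=\sum_jw_j\equiv a$ and $\nu=\sum_j\nu_j$. The bound $\|w_j\|\le\nu_j$ persists between rebuilds, because a refreshed edge leaves the support of $w_j$.

**Rebuilding.** At a rebuild, call an edge *explicit* if it lies in $F_j$ or in the support of $a_j$, and *implicit* otherwise. Level $j$ has its own forest from Fact 2 for its implicit edges. This forest is updated only at rebuilds.

In the definition of $\mu_j$, replace the implicit edges by the forest, and let $\nu_j$ be the resulting minimum. Each forest edge weighs at least as much as the implicit edges crossing its cut, so $\|w_j\|\le\nu_j$. Applying Fact 2 to the level sets of a potential gives $\nu_j\le q\mu_j$.

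Only the $O(qN_j)$ forest edges spanning the ends of explicit edges matter, and $y_j$ is constant across the others. The minimization is dual to a circulation problem of this size. Fact 1 gives an integral $y_j$, with range at most $\sum_e|(a_j)_e|$, in $N_jm^{o(1)}$ time. By induction on $j$, all entries of $a_j$ are integers of magnitude $m^{O(h)}$.

**Inspecting.** Between rebuilds, level $j$ adds $w_j$ times the elapsed time to $s$. At the next rebuild we record this contribution by subtree additions to a stored potential, using Euler-tour trees. Explicit and refreshed edges receive individual corrections. Any $s_e$ can therefore be computed in $m^{o(1)}$ time.

We inspect every edge reported by a toggle, and every edge when a structure is reinitialized. An explicit edge is inspected at the rebuilds on either side of its interval. It is also inspected whenever level $j$ has moved its slack by another $\eta/\omega_e$.

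For its implicit edges, level $j$ applies Fact 3 to these edges together with the forest, giving the forest edges a huge polynomial weight. To toggle the cut of a forest edge $f$, we temporarily restore its weight $\omega_f$ and put $g=\pm1$ at its ends. This cut has weight at most $2\omega_f$. Hence the set named by Fact 3 separates the ends of $f$, has $\sigma\le2q\omega_f$, and cuts no other forest edge.

We toggle this cut whenever the shift owed across $f$ reaches $\eta/(q\omega_f)$, and settle the remainders at the next rebuild. An implicit edge $e$ crosses at most $q$ such cuts, each with $\omega_f\ge\omega_e$. Its stored potential difference thus lags by at most $\eta/\omega_e$.

Between inspections of $e$, each level and the cut steps change $s_e$ by $O(\eta/\omega_e)$ each. This proves the bound used in (2). Weights and step lengths can be rounded to polylogarithmically many bits, which affects only constants.

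**Lemma 3.2** *At any moment of a phase, let $Y$ be the number of refreshes so far, $I=\int\nu\,dt$, and $J=\int[a]\,dt$. Then*
$$I\le\Gamma\big(J+(|A|+Y)/\Lambda\big).$$
*The levels and the advances have taken $(|A|+Y+I)\,m^{o(1)}$ amortized time.*

**Proof:** Let $I_j=\int\nu_j\,dt$. Suppose level $j$ has been reset $r_j$ times and rebuilt $r'_j$ times. With $r'_{-1}=1$, the rules give
$$r_j\le r'_{j-1}+Y/N_{j+1},\qquad r'_j\le r_j+\Lambda I_j/N_{j+1}.$$
By induction,
$$N_{j+1}r_j\le|A|+hY+\Lambda\sum_{i<j}I_i. \tag{4}$$
Since $N_j\le kN_{j+1}$, this bounds the time for rebuilds. The other toggles, timed inspections and advances number $I\,m^{o(1)}$.

Between resets, $a_j$ and $\omega$ change only on $F_j$, and $F_j$ grows. Hence $\mu_j$ does not increase. Call an interval between rebuilds *bad* if $\mu_j$ falls below half its initial value during it.

A positive $\mu_j$ lies between $m^{-O(1)}$ and $m^{O(h)}$. There are thus $O(h\log m)\,r_j$ bad intervals, each contributing at most $N_{j+1}/\Lambda$ to $I_j$. Throughout any other interval,
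$$\nu_j\le2q\mu_j\le2q[a_j]\le2q\Big([a]+\sum_{i<j}\nu_i\Big).$$
Together with (4) and $q\ge\log^3m$, this yields
$$I_j\le3q\Big(J+(|A|+Y)/\Lambda+\sum_{i<j}I_i\Big).$$
The quantity in parentheses grows by a factor of at most $4q$ per level, and the lemma follows. □

### 3.4 Correctness of the phases

**Lemma 3.3** *No phase deletes an edge used by $x^*$, and each phase divides the discrepancy by at least $m^2$. Phases whose active sets have total size $K$ take $(m+K)m^{o(1)}$ time altogether.*

**Proof:** We argue by induction over the steps, maintaining also that the weights are polynomially bounded. Consider
$$\Phi=\sum_e\Big(x^*_es_e+\frac1{m^2s_e}-\ln s_e\Big).$$
Its gradient is $x^*-\chi(s)$. Initially $\Phi=O(m\log m)$. By (2), each term is at least $-O(\log m)$, so a deletion raises $\Phi$ by $O(\log m)$.

In a cut step, the derivative along $\nabla\mathbf 1_S$ is at most $g(S)+\kappa\sigma/(2q)$. The step therefore lowers $\Phi$ by at least $\kappa\eta/(2q)$.

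At an advance, Fact 3 gives $|g(S')|\le\kappa\,\omega(S')$ for every $S'$. By the max-flow min-cut theorem, there is a flow $x$ with $|x_e-\omega_e|\le\kappa\omega_e$ for all $e$. Let $c^*\equiv\bar c$ be optimal reduced costs, so that $c^*\ge0$ and $c^*\cdot x^*=0$. Then
$$\bar c\cdot(x-x^*)=c^*\cdot x\ge[\bar c]/2.$$
Since $|a_e-\bar c_e|\le1$ and $\sum_e\omega_e\le2m^2$, we obtain
$$w\cdot(x-x^*)=a\cdot(x-x^*)\ge[a]/2-3m^2.$$
By (2), throughout the advance,
$$\frac{d\Phi}{dt}\le-\frac{[a]}2+3m^2+2\kappa\nu.$$

Now sum $I$, $J$ and $Y$ over all phases so far. Let $X$ be the number of cut steps and put $Z=\eta X+I$. The total movement of $s$ in the norm $\|\cdot\|$ is at most $Z$, so $Y\le Z/\eta$. By Lemma 3.2, the steps have lowered $\Phi$ by at least
$$\frac{\kappa\eta X}{2q}+\frac J2-2\kappa I-3K\ \ge\ \frac{\kappa Z}{2q}-\frac{K+Y}{2\Lambda}-3K\ \ge\ \frac{\kappa Z}{4q}-4K.$$
Consequently,
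$$-O(m\log m)\le\Phi\le O(m\log m)+4K-\frac{\kappa Z}{4q}.$$
Thus $Z\le(m+K)m^{o(1)}$, which gives the time bound.

Over a complete phase, $s$ changes by $a/m^2$ plus a tension. By (2), the signed sum of $a$ around any remaining cycle has absolute value at most $2m^6$. The new discrepancy is therefore at most $3\Delta/m^3$, and (3) gives the claimed decrease.

In particular, every complete phase deletes an edge. Hence $K=O(m^2)$ at all times, and every term of $\Phi$ is $O(m^2)$. This gives $s_e=\Omega(m^{-4})$, so the weights remain polynomially bounded. It also gives $x^*_es_e=O(m^2)$. An edge with $s_e>m^3$ thus has $x^*_e<1$, and so $x^*_e=0$. □

### 3.5 Finding small active sets

It remains to choose phases with $K=m^{1+o(1)}$. We do so by making $c$ vanish on suitable random forests.

**Lemma 3.4** *For some $q=m^{o(1)}$, given a multigraph with $N\le m$ edges, one can sample a spanning forest $T$ in $Nm^{o(1)}$ expected time with the following property. For every edge set $F$, the expected number of edges whose $T$-path meets $F$ is at most $q|F|$.*

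**Proof:** We prove the version with edge weights $\omega$, in which sizes are replaced by weights, by recursion on the number $n'$ of vertices. Assume the graph is connected, and let $\rho=2^{\sqrt{\log m}}$.

First sample a cut sparsifier [2] with $m'=O(n'\log m)$ edges. It preserves each edge weight in expectation. With probability at least $1-m^{-3}$, it preserves all cuts within a factor of 2. The weight we wish to bound is half the sum of the cuts around the components of $T-F$, so sparsifying loses a factor of 2. Failures anywhere in the recursion add at most 1 to the final expectation, and nothing if $F$ is empty.

The *load* of a tree edge $f$ is the weight of the edges whose tree path uses $f$. Let $\lambda_f$ be its load divided by $\omega_f$, and let $\lambda_f=0$ off the tree. Given a distribution $\pi$ on the edges, take a low-stretch spanning tree [1] for the lengths $(\pi_f+1/m')/\omega_f$. It satisfies
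$$\sum_f(\pi_f+1/m')\lambda_f\le\beta,\qquad\text{where }\beta=\log^{O(1)}m.$$
Mark the edges with $\lambda_f>W=4\beta\rho m'/n'$. There are at most $n'/(4\rho)$ of them.

Starting with uniform $\pi$, generate $\lceil W\log m\rceil$ such trees. After each, multiply $\pi_f$ by $1+\lambda_f/W$ for every unmarked $f$, and normalize. Each normalizing factor is at most $1+\beta/W$. Hence, for every $f$, the average of $\lambda_f$ is $O(\beta)$, counting marked occurrences as zero. Choose one of the trees uniformly.

The *terminals* are the ends of its marked edges and the branch vertices of the subtree they span. There are at most $n'/\rho$ of them. If nothing is marked, take one arbitrary terminal. On each path between consecutive terminals, remove an edge of least load. This removes all marked edges and leaves a forest $T_0$ with one terminal per component.

For $f\in T_0$, let $S_f$ be the set of vertices whose path to their terminal uses $f$. The only tree edges leaving $S_f$ are $f$ and at most one removed edge of no greater load. So $\omega(S_f)$ is at most twice the load of $f$. Let $F'$ consist of $F$ and all edges with exactly one end in some $S_f$, $f\in F\cap T_0$. Its expected weight is $O(\beta)$ times that of $F$.

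Contract $T_0$, sample $T'$ recursively, and return $T=T_0\cup T'$. An edge outside $F'$ whose $T'$-path avoids $F'$ has its ends connected in $T-F$. Each of the $O(\sqrt{\log m})$ levels therefore loses a factor $O(\beta)$, and the lemma follows. □

For an edge set $A$, let $H_A$ be the graph obtained by contracting all remaining edges outside $A$. With dynamic connectivity [13], we can construct $H_A$, or switch between $A$ and a subset, in $O(|A|\log^2m)$ amortized time. To *normalize*, we add the tension of $H_A$ that makes $c$ vanish on a spanning forest of $H_A$.

Procedure CLEAR$(A,\theta)$ assumes $|c_e|\le\theta$ outside $A$. With $N=|A|$ fixed at entry, it repeats the following iteration.

1. Normalize using Lemma 3.4. Let $A'$ be the $\lfloor N/k\rfloor$ remaining edges of $A$ with largest $|c_e|$, or all of them if fewer remain. Let $\theta'$ be the maximum of $\theta$ and the values $|c_e|$ outside $A'$.
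2. If $A'\ne\emptyset$, call CLEAR$(A',\theta')$.
3. Do the following six times. Normalize using any forest, and let $\Delta=\max_{e\in A}|c_e|$. If $\Delta\le m^9\theta$, return. Otherwise run a phase on $A$ and $\Delta$.

A cycle of $H_A$ extends to a cycle of the whole graph, so
$$\mathrm{disc}(H_A)\le\mathrm{disc}+m\theta.$$
After normalizing, $\Delta\le\mathrm{disc}(H_A)$. Every phase therefore satisfies (3). On return we have $\mathrm{disc}\le m^{10}\theta$.

**Lemma 3.5** *A call of CLEAR makes $O(kq\log m)$ iterations in expectation.*

**Proof:** Consider an iteration, and let $H$ be $H_A$ at its start. Among the sets of at most $N/(3kq)$ edges, let $F_0$ minimize $\delta_0=\mathrm{disc}(H-F_0)$. Call the iteration *lucky* if, after normalizing in Step 1, at most $N/k$ edges of $A$ have $|c_e|>\delta_0$. The fundamental cycle of such an edge meets $F_0$. By Lemma 3.4 and Markov's inequality, an iteration is lucky with probability at least $1/2$.

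During the iteration, deletions split vertices of $H$ into pieces. The *main* piece of a vertex is one containing the most ends of edges of $A$. Let $F$ consist of the edges of $H$ that are deleted or have an end outside a main piece. An end lies outside a main piece in at most $\log_2(2N)$ iterations. So the sizes $|F|$ sum to $O(N\log m)$ over the call.

Suppose a lucky iteration does not return. After Step 2 we have $\mathrm{disc}\le m^{10}\theta'$. Before the sixth phase, Lemma 3.3 gives $m^9\theta/2<\mathrm{disc}\le\theta'$. Hence $\theta'>\theta$, and so $\theta'\le\delta_0$.

After the sixth phase, $H-F$ is a subgraph of the new $H_A$, and its cycle costs are unchanged. Therefore
$$\mathrm{disc}(H-F)\le\theta'/m^2+m\theta<\theta'\le\delta_0.$$
This forces $|F|>N/(3kq)$. There are thus $O(kq\log m)$ lucky iterations. □

We call CLEAR on all edges with $\theta=0$. Let $T(N)$ bound the expected work of a call, counting a phase as $N$. Lemma 3.5 gives
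$$T(N)\le O(kq\log m)\big(Nm^{o(1)}+T(\lfloor N/k\rfloor)\big).$$
The recursion has depth at most $h+1$, so $T(m)=m^{1+o(1)}$. With Lemma 3.3, this proves Theorem 3.1.

## 4 Circulations for real capacities

We now allow costs and capacities to be arbitrary reals. Applying Theorem 3.1 to the whole network at each capacity scale would take quadratic time, since there can be $m$ scales. We show that all scales can be searched at once for an edge to contract.

Assume that there are no loops and that all capacities are positive and finite. Call edge $e$ *interior* if $0<x_e<u_e$ in some optimal circulation $x$. Our algorithm first acts as though no edge were interior. It can then pass through the scales while looking only at edges of comparable capacity. Afterwards it uses binary search to locate a scale at which this assumption failed.

### 4.1 The algorithm for finding an interior edge

A *pseudoflow* is a vector $z$ with $0\le z\le u$. Its *imbalance* is the largest absolute net inflow at a vertex. It is *$\theta$-optimal* if its imbalance is at most $\theta$ and the arcs of residual greater than $\theta$ contain no negative cycle. Theorem 3.1 with unit capacities tests this property.

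Let $N=n+m$, and let $Q$ be a power of two with $8N\le Q<16N$. A *state* is a pair $(z,\theta)$ in which $z$ has every edge at a bound and has imbalance at most $\theta$. The state is *valid* if $z$ is $\theta$-optimal.

Given a state, an edge set $A$ and a number $\delta$, procedure REFINE$(A,\delta)$ finds a cheapest pseudoflow $z'$, if one exists, such that

(i) $z'=z$ outside $A$, and $z'-z$ consists of integer multiples of $\delta$;

(ii) the imbalance of $z'$ is at most $m\delta$;

(iii) $|z'_e-z_e|\le N\theta$ for all $e$.

In the variables $(z'-z)/\delta$, this is a circulation problem with integer bounds. Condition (ii) is expressed by edges of cost zero to a new vertex. Vertices not incident to $A$ are checked using a heap of imbalances. When $\theta/\delta$ is polynomial, Theorem 3.1 solves the problem in $(|A|+1)N^{o(1)}$ expected time.

We start from the valid state $(0,\max_eu_e)$. A *stage* processes a state $(z,\theta)$ as follows.

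1. If $\theta=0$, stop. Otherwise let $\delta=\theta/Q^5$ and $A=\{e:\delta<u_e\le Q\theta\}$. Edges with $u_e>Q\theta$ are called *frozen*.
2. Compute $z'=$ REFINE$(A,\delta)$. Stop if $z'$ does not exist, or if some edge has both residuals greater than $Q^3\delta$.
3. Obtain $z^+$ by moving every edge of $z'$ to its nearer bound. Let $\theta^+$ be the maximum of the imbalance of $z^+$ and all capacities not exceeding $2Q^3\delta$. The next state is $(z^+,\theta^+)$.

We have $\theta^+\le Q^4\delta=\theta/Q$, so an edge belongs to $A$ in at most six stages. Moreover, $\theta$ is always a capacity or the imbalance of $z$. A stage with $A=\emptyset$ therefore stops. With the edges sorted by capacity, all stages together take $N^{1+o(1)}$ expected time.

The stages do not check validity. Once they have stopped, we use $O(\log N)$ tests to find a valid state that is either last or followed by an invalid one. Binary search finds such a state even if validity is not monotone. Let $z,\theta,\delta,z'$ refer to this state and its stage. There are three cases.

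**Case 1.** $\theta=0$. We return $z$ as an optimal circulation.

**Case 2.** $z'$ exists and is $Q^2\delta$-optimal. We return an edge whose two residuals in $z'$ exceed $Q^3\delta$.

**Case 3.** Otherwise, we run REFINE on all edges with $\delta/Q^2$ in place of $\delta$, obtaining $z''$. We return a frozen edge with $|z''_e-z_e|>\delta/2$.

### 4.2 Correctness of the algorithm

We use the standard decomposition of the difference of two pseudoflows into paths and cycles, each following the direction of the change. The paths together carry at most $n/2$ times the sum of the two imbalances. No arc carries more than its residual in the starting pseudoflow.

**Lemma 4.1** *If $z$ is $\theta$-optimal, some optimal circulation differs from $z$ by at most $N\theta$ on every edge.*

**Proof:** Choose an optimal circulation $x$ minimizing $\sum_e|x_e-z_e|$, and decompose $x-z$. Every cycle is negative, since otherwise removing it would give a closer optimum. Each cycle thus uses an arc of residual at most $\theta$. The cycles carry at most $m\theta$ in total, and the paths at most $n\theta$. □

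**Lemma 4.2** *Let $(z,\theta)$ be valid and $0<m\delta\le\theta$. Suppose some circulation $x$ differs from $z$ by at most $\delta$ on every edge outside $A$. Then REFINE$(A,\delta)$ returns a pseudoflow in which the arcs of $A$ with residual greater than $\delta$ contain no negative cycle.*

**Proof:** On $A$, round $x-z$ towards zero to multiples of $\delta$. This gives a pseudoflow satisfying (i) and (ii).

Among the cheapest such pseudoflows, take one closest to $z$. Decompose its difference from $z$ in multiples of $\delta$. As in Lemma 4.1, the cycles are negative and carry at most $m\theta$, while the paths carry at most $n\theta$. Hence this pseudoflow satisfies (iii).

The output of REFINE is therefore cheapest even without (iii). A negative cycle of the stated kind would allow us to push $\delta$ around it and lower the cost. □

The next lemma shows that a stage can go wrong only if a frozen edge has to leave its bound.

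**Lemma 4.3** *Consider a stage that starts from a valid state with $\theta>0$. If some optimal circulation $x$ differs from $z$ by at most $\delta$ on every frozen edge, then $z'$ exists and is $Q^2\delta$-optimal.*

**Proof:** An edge that is neither frozen nor in $A$ has capacity at most $\delta$. So Lemma 4.2 applies, and $z'$ exists. Measure arc costs by $c+\nabla y$ for optimal potentials $y$. It suffices to show that every arc with residual greater than $Q^2\delta$ in $z'$ has non-negative cost.

Assume one such arc has negative cost. Its residual in $x$ is zero, so $x-z'$ sends more than $Q^2\delta$ along it. The paths in the decomposition of $x-z'$ carry at most $nm\delta$. The cycles that use an edge outside $A$, or an arc of residual at most $\delta$ in $z'$, carry at most $m\delta$.

Some other cycle must therefore pass through the arc. By Lemma 4.2 its cost is non-negative. On the other hand, the reverse of each of its arcs has positive residual in $x$. All its arcs thus have non-positive cost, and one has negative cost. This is a contradiction. □

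**Lemma 4.4** *In $N^{1+o(1)}$ expected time, the algorithm returns an optimal circulation or an interior edge.*

**Proof:** The time bound follows from Section 4.1. In Case 1, $z$ is $0$-optimal and hence an optimal circulation.

Consider Case 2, and assume that the stage did not stop. An arc with residual greater than $\theta^+$ in $z^+$ belongs to an edge of capacity greater than $2Q^3\delta$. Its residual in $z'$ then exceeds $Q^3\delta$. Such arcs contain no negative cycle, so the next state is valid. This contradicts our choice of state.

The stage therefore stopped at an edge with both residuals greater than $Q^3\delta>NQ^2\delta$. By Lemma 4.1, every such edge is interior.

Consider Case 3. By Lemma 4.2, $z''$ exists and is $(m\delta/Q^2)$-optimal. By Lemma 4.1, some optimal circulation $x$ is within $\delta/4$ of $z''$ on every edge. By Lemma 4.3, $x$ differs from $z$ by more than $\delta$ on some frozen edge. So an edge of the kind we return exists. For any such edge,
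$$\delta/4<|x_e-z_e|\le N\theta+\delta/4<Q\theta<u_e.$$
Since $z_e$ is a bound, $0<x_e<u_e$. □

**Theorem 4.5** *In a connected network with $n$ vertices, $m$ edges, and arbitrary real costs, capacities and supplies, a Las Vegas algorithm finds a minimum-cost flow and optimal potentials, or detects that there is no optimum, in $nm^{1+o(1)}$ expected time.*

**Proof:** A maximum flow computation, taking $O(mn\log n)$ time [19], finds a feasible flow if there is one. Its residual network gives a circulation problem. The Bellman–Ford algorithm detects a negative cycle of infinite capacity. If there is none, we replace each infinite capacity by a number larger than the sum of the finite ones. Loops and edges of capacity zero are settled directly.

Apply Lemma 4.4. If it returns an interior edge $e$, every optimal potential satisfies $c_e+\nabla y_e=0$. Add a tension that makes $c_e=0$, contract $e$, and discard loops. Up to a constant, the function (1) of the new network is the old one restricted to $\nabla y_e=0$. Its minimizers therefore give optimal potentials for the old network.

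After at most $n-1$ contractions, Lemma 4.4 returns an optimal circulation or no edge remains. The Bellman–Ford algorithm gives optimal potentials for this network, and hence for the original one. We fix every edge of nonzero reduced cost at the appropriate bound. One more maximum flow computation completes an optimal flow. □

Combining Section 2 with Theorems 3.1 and 4.5 gives the bounds for edge weight reduction.

**Corollary 4.6** *For a dag with real weights and real prices, the $(G,L)$-problem and the tradeoff problem for linear reductions can be solved in $nm^{1+o(1)}$ expected time. If the prices are polynomially bounded integers, these two problems and the $(G,M)$-problem can be solved in $m^{1+o(1)}$ expected time.*

## References

[1] I. Abraham and O. Neiman. Using petal-decompositions to build a low stretch spanning tree. *SIAM Journal on Computing*, 48(2):227–248, 2019.

[2] A.A. Benczúr and D.R. Karger. Randomized approximation schemes for cuts and flows in capacitated graphs. *SIAM Journal on Computing*, 44(2):290–319, 2015.

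[3] H. Booth and R.E. Tarjan. Finding the minimum-cost maximum flow in a series-parallel network. *Journal of Algorithms*, 15(3):416–446, 1993.

[4] J. van den Brand, L. Chen, R. Kyng, Y.P. Liu, S. Meierhans, M. Probst Gutenberg, and S. Sachdeva. Almost-linear time algorithms for decremental graphs: Min-cost flow and more via duality. In *Proceedings of FOCS*, 2024. arXiv:2407.10830.

[5] J. van den Brand, L. Chen, R. Kyng, Y.P. Liu, R. Peng, M. Probst Gutenberg, S. Sachdeva, and A. Sidford. A deterministic almost-linear time algorithm for minimum-cost flow. In *Proceedings of FOCS*, 2023.

[6] L. Chen, R. Kyng, Y.P. Liu, R. Peng, M. Probst Gutenberg, and S. Sachdeva. Maximum flow and minimum-cost flow in almost-linear time. In *Proceedings of FOCS*, 2022.

[7] D. Dadush, J.B. Orlin, A. Sidford, and L.A. Végh. From incremental transitive cover to strongly polynomial maximum flow. arXiv:2510.20368, 2025.

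[8] J. Edmonds and R.M. Karp. Theoretical improvements in algorithmic efficiency for network flow problems. *Journal of the ACM*, 19(2):248–264, 1972.

[9] J.T. Fineman. Single-source shortest paths with negative real weights in $\tilde O(mn^{8/9})$ time. In *Proceedings of STOC*, 2024.

[10] D.R. Fulkerson. A network flow computation for project cost curves. *Management Science*, 7(2):167–178, 1961.

[11] Z. Galil and É. Tardos. An $O(n^2(m+n\log n)\log n)$ min-cost flow algorithm. *Journal of the ACM*, 35(2):374–386, 1988.

[12] S.E. Hambrusch and H.-Y. Tu. Edge weight reduction problems in directed, acyclic graphs. Technical Report CSD TR 94-014, Purdue University, 1994.

[13] J. Holm, K. de Lichtenberg, and M. Thorup. Poly-logarithmic deterministic fully-dynamic algorithms for connectivity, minimum spanning tree, 2-edge, and biconnectivity. *Journal of the ACM*, 48(4):723–760, 2001.

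[14] J.E. Kelley. Critical-path planning and scheduling: Mathematical basis. *Operations Research*, 9(3):296–320, 1961.

[15] A. Mądry. Fast approximation algorithms for cut-based problems in undirected graphs. In *Proceedings of FOCS*, 2010.

[16] J.B. Orlin. A faster strongly polynomial minimum cost flow algorithm. *Operations Research*, 41(2):338–350, 1993. Preliminary version in *Proceedings of STOC*, 1988.

[17] J.B. Orlin. Max flows in $O(nm)$ time, or better. In *Proceedings of STOC*, 2013.

[18] H. Räcke. Optimal hierarchical decompositions for congestion minimization in networks. In *Proceedings of STOC*, 2008.

[19] D.D. Sleator and R.E. Tarjan. A data structure for dynamic trees. *Journal of Computer and System Sciences*, 26(3):362–391, 1983.

[20] É. Tardos. A strongly polynomial minimum cost circulation algorithm. *Combinatorica*, 5(3):247–255, 1985.

[21] Maximum flow and minimum-cost flow in near-linear time. arXiv:2612.21496, 2026.
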